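# Oracle Efficiency without Selection Consistency in GMM with Many Invalid Moment Conditions: The Sharp Separation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how small the nonzero parameters of a linear GMM model can be if an estimator is to perform as though the relevant regressors and the valid moment conditions were known. As in Caner, Han, and Lee (2015), a known set of valid instruments identifies the model. We assume i.i.d. data, bounded fourth moments of the moment functions and their derivatives, a well-conditioned Jacobian and variance matrix, and $q=o(\sqrt n)$ moment conditions. Let $k$ bound the number of nonzero coefficients plus the number of invalid moments. We identify a universal constant $r_*$, which is the value of an extremal problem and satisfies $1/2<r_*\le1/\sqrt2$.

Suppose every nonzero parameter is at least $T$ standard errors from zero, where $T\to\infty$ and $T\ge r\sqrt{\log k}$ for some $r>r_*$. Then a score-corrected GMM estimator tuned to $T$ has the oracle distribution. Caner, Han, and Lee require $T/\sqrt q\to\infty$. The constant is sharp in the worst case over designs. For $r<r_*$, we exhibit a Gaussian design in which no estimator improves, in the minimax sense, on discarding all the doubtful moments, although at least half of them are valid. In that design, uniformly consistent selection is impossible for every $r<\sqrt2$.

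**Keywords and phrases:** GMM, many invalid moments, oracle property, efficiency bound, local-to-zero parameters, sharp threshold.

**JEL No.** C13, C26, C52

## 1 Introduction

A researcher who estimates a structural equation must decide which regressors to keep and which instruments to trust. Caner, Han, and Lee (2015; CHL hereafter) make both decisions with one adaptive elastic net GMM estimator. Their main result is the oracle property: the estimator finds the zero parameters, and it estimates the others as precisely as if the zeros were known. This requires the nonzero coefficients and moment violations to be well separated from zero. With $q$ moment conditions and $n$ observations, their assumptions force the smallest one to be of larger order than $\sqrt{q/n}$. Some separation is unavoidable (Leeb and Pötscher, 2005), and it is natural to ask how much.

The usual proof of the oracle distribution starts from selection consistency, which is demanding in itself. Among $d$ independent normal estimates with $k$ nonzero means, exact selection needs about $\sqrt{2\log(d-k)}+\sqrt{2\log k}$ standard errors of separation (Butucea, Ndaoud, Stepanova, and Tsybakov, 2018).

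This paper obtains the oracle distribution without selecting the true model. We keep CHL's known valid instruments and eigenvalue bounds, and we assume bounded fourth moments and $q^2/n\to0$. The required separation is then any diverging number of standard errors that is at least $r\sqrt{\log k}$, for some $r$ above a universal constant $r_*\in(1/2,1/\sqrt2]$. Here $k$ bounds the number of nonzero parameters, and the total number of moments does not enter. The estimator tolerates many selection mistakes, and it removes their bias with a nonlinear score. Its standard errors give confidence intervals of oracle length.

We also show that $r_*$ cannot be lowered. In a Gaussian design with $k\to\infty$ doubtful instruments, the transition is abrupt. Above $r_*$, the full oracle gain from the valid ones is attainable. Below $r_*$, none of it is attainable uniformly. In the same design, uniformly consistent selection remains impossible up to $r=\sqrt2$. We characterize $r_*$ by an extremal problem for entire functions, but we do not have it in closed form.

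Several studies are closely related. Liao (2013) and Cheng and Liao (2015) represent moment violations by slack parameters and penalize them. Chang, Shi, and Zhang (2023) use penalized empirical likelihood and need violations of larger order than $\sqrt{\log q/n}$. They allow nonlinear moments and $q>n$, which we do not. Lin, Windmeijer, Song, and Fan (2024) treat one endogenous regressor without known valid instruments. The oracle results in these papers rest on consistent selection. Zhao, Wang, Hemani, Bowden, and Small (2020) use robust scores to limit the influence of invalid instruments.

Our tools also have precedents. Cai and Jin (2010) and Carpentier, Delattre, Roquain, and Verzelen (2021) use Fourier and polynomial methods to estimate a null location among shifted normal observations. Wu and Yang (2019) exploit a gap around zero with Chebyshev polynomials. The deconvolution formula (6) appears in Stefanski (1989). The duality between scores and least favorable mixtures follows Lepski, Nemirovski, and Spokoiny (1999) and Polyanskiy and Wu (2019). To our knowledge, the threshold for oracle efficiency found here is new.

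Section 2 describes the model and the estimator. Section 3 states the assumptions, the oracle property, and the lower bound. Section 4 covers tuning and gives a closed-form score. Section 5 concludes, and the Appendix contains the proofs.

## 2 Score-Corrected GMM

### 2.1 The setup

For $i=1,\dots,n$, let

$$Y_i=X_i'\beta_0+u_i,\qquad E[Z_iu_i]=F\tau_0,\qquad F=\begin{bmatrix}0_{q-s,s}\\ I_s\end{bmatrix},\tag{1}$$

where $X_i$ is $p\times1$ and $Z_i$ is $q\times1$. The first $q-s$ instruments are known to be valid. Each of the other $s$ is valid exactly when its entry of $\tau_0$ is zero. The law of the data and all dimensions may depend on $n$.

Write $\theta_0=(\beta_0',\tau_0')'$ and $d=p+s\le q$. Let $\mathcal A=\{j:\theta_{j,0}\ne0\}$, and let $\mathcal C$ be its complement. Define

$$e_i=Z_iu_i-F\tau_0,\qquad V=E[e_ie_i'],\qquad \Sigma_{zx}=E[Z_iX_i'],\qquad G=[\Sigma_{zx},F],$$

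so that $E[Z_iY_i]=G\theta_0$. With $G_{\mathcal A}$ denoting the columns of $G$ in $\mathcal A$, put

$$\Omega=(G'V^{-1}G)^{-1},\qquad \sigma_j^2=\Omega_{jj},\qquad \Sigma_{\mathcal A}=G_{\mathcal A}'V^{-1}G_{\mathcal A}.\tag{2}$$

Thus $\sigma_j/\sqrt n$ is the standard error of unrestricted efficient GMM, and $\Sigma_{\mathcal A}^{-1}$ is the oracle variance.

Throughout, $\xi$ is standard normal with density $\phi$. We write $\|\cdot\|$ for the Euclidean or operator norm and $z=x+\mathrm iy$ for a complex number. For $h>0$, let $\delta_h(z)$ be the distance from $z$ to the set

$$\{0\}\cup\{t\in\mathbb R:|t|\ge h\}.$$

Note that $|y|\le\delta_h(z)\le|z|$, that $\delta_h(z)=|z|$ when $|x|\le h/2$, and that $\delta_h(z)^2\le y^2+h^2/4$.

### 2.2 The score-corrected GMM estimator

The estimator depends on a separation level $T$ and a constant $r$. Let

$$\rho=\max\{1/T,\ (q^2/n)^{1/4}\}.$$

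Split the sample into three small parts $I_0,I_1,I_2$, each of size $n_1=\lceil\rho n\rceil$, and a main part $I_3$ of size $N=n-3n_1$. Let $\mathbb E_l$ be the average over $I_l$, and let $\hat G_l=[\mathbb E_lZ_iX_i',F]$.

*Step 1 (unrestricted estimates).* Let $\tilde\beta$ consist of the first $p$ entries of $(\hat G_0'\hat G_0)^{-1}\hat G_0'\mathbb E_0Z_iY_i$. Let $\hat V$ be the sample variance of $Z_i(Y_i-X_i'\tilde\beta)$ over $I_1$. Put $\hat\Omega=(\hat G_1'\hat V^{-1}\hat G_1)^{-1}$, $\hat M=\hat\Omega\hat G_1'\hat V^{-1}$, and

$$\bar\theta^{(l)}=(\tilde\beta',0')'+\hat M\,\mathbb E_l[Z_i(Y_i-X_i'\tilde\beta)],\qquad l=2,3.\tag{3}$$

*Step 2 (rough screening).* Set

$$\hat{\mathcal C}=\big\{j:|\bar\theta^{(2)}_j|\le(T/2)(\hat\Omega_{jj}/n)^{1/2}\big\}.\tag{4}$$

*Step 3 (score correction).* Take odd entire functions $\Psi=\Psi_T$, real on $\mathbb R$, such that for fixed $a\in(0,1)$ and $C<\infty$ and all large $T$,

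$$|\Psi(z)|\le C\exp\{a\,\delta_{aT}(z)^2/2\}\quad\text{for all }z\in\mathbb C,\tag{5a}$$

$$|\Psi(t)|\le C\exp\{-T^2/(2r^2)\}\quad\text{for real }t\text{ with }|t|\ge aT,\tag{5b}$$

$$\Psi(z)\to z\quad\text{for each }z\text{ as }T\to\infty.\tag{5c}$$

Lemma 1 below shows that such functions exist for $r>r_*$. Define the real-valued score

$$\psi(x)=E\,\Psi(x+\mathrm i\xi),\tag{6}$$

which satisfies $E\psi(t+\xi)=\Psi(t)$. With $\hat s_j=(1-\rho)(\hat\Omega_{jj}/N)^{1/2}$, the estimator and its variance estimator are

$$\hat\theta=\bar\theta^{(3)}-\hat\Omega_{\cdot\hat{\mathcal C}}\,\hat\Omega_{\hat{\mathcal C}\hat{\mathcal C}}^{-1}\Big(\hat s_j\,\psi\big(\bar\theta_j^{(3)}/\hat s_j\big)\Big)_{j\in\hat{\mathcal C}},\qquad \tilde\Omega=\hat\Omega-\hat\Omega_{\cdot\hat{\mathcal C}}\,\hat\Omega_{\hat{\mathcal C}\hat{\mathcal C}}^{-1}\,\hat\Omega_{\hat{\mathcal C}\cdot}.\tag{7}$$

All the inverses exist with probability approaching one (w.p.a.1). Otherwise the estimator may be defined arbitrarily.

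If $\psi(x)=x$ and $\hat{\mathcal C}=\mathcal C$, then (7) is the minimum distance form of the oracle estimator. In our setting $\hat{\mathcal C}$ may contain many nonzero coordinates. Each one is misclassified with small probability, so the weights in (7) are still asymptotically correct. The difficulty is that $k$ small biases can add up to $\sqrt k$ times their individual size. Condition (5b) makes each bias $O(k^{-1/2})$. Condition (5a) controls the variance, and (5c) preserves the information in the true zeros.

## 3 Statistical Theory

### 3.1 Assumptions

For $h>0$, let $\mathcal F(h)$ be the set of even entire functions $f$, real on $\mathbb R$, such that $f(0)=1$ and $|f(z)|\le\exp\{\delta_h(z)^2/2\}$ for all $z$. Define

$$r_*=\inf\Big\{r>0:\ \sup_{t\in\mathbb R,\,|t|\ge h}|f(t)|\le e^{-h^2/(2r^2)}\ \text{ for some }h>0\text{ and }f\in\mathcal F(h)\Big\}.\tag{8}$$

This number does not depend on the model.

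**Assumption 1.** *The observations are i.i.d. and satisfy (1). For a fixed $B<\infty$:*

*(i) the eigenvalues of $V$ and $G'G$ lie in $[1/B,B]$;*

*(ii) $E(c'e_i)^4\le B$ and $E(c'Z_iX_i'\tilde c)^4\le B$ for all unit vectors $c$ and $\tilde c$;*

*(iii) $q^2/n\to0$.*

Part (i) corresponds to CHL's Assumption 1 and their display (8). Its upper bound limits the joint strength of the doubtful instruments, and we make no claim without it. Parts (ii) and (iii) replace CHL's high-level convergence conditions. Their footnote 4 gives the same restriction on $q$ under coordinatewise fourth moments. Our part (ii) is stronger, since it bounds fourth moments in every direction.

**Assumption 2.** *For a fixed $r>r_*$ and sequences $k\ge1$ and $T\to\infty$ with $r\sqrt{\log k}\le T\le\sqrt{\log n}$,*

$$|\mathcal A|\le k\qquad\text{and}\qquad\min_{j\in\mathcal A}\sqrt n\,|\theta_{j,0}|/\sigma_j\ge T.$$

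The upper bound on $T$ restricts only the tuning, and the parameters themselves may be arbitrarily large.

For comparison, let $\eta=\min_{j\in\mathcal A}|\theta_{j,0}|$. CHL's Assumption 2 implies $n\eta^2/q\to\infty$; see their (A.24). Given Assumption 1, their condition therefore implies ours, with $k=d$, $r=1$, and $T=\min\{\sqrt{\log n},\sqrt n\,\eta/\max_j\sigma_j\}$. When $|\mathcal A|$ is bounded, ours only asks that $\sqrt n\,\eta\to\infty$, even if $q$ diverges.

### 3.2 The oracle property

We first bound the constant and establish the existence of the score.

**Lemma 1.** *(i) $1/2<r_*\le1/\sqrt2$. (ii) For every $r>r_*$, there are functions $\Psi_T$ satisfying (5a)–(5c).*

The first main result says that $\hat\theta$ has the oracle's influence function.

**Theorem 1.** *Under Assumptions 1 and 2, for any nonrandom unit vectors $\zeta\in\mathbb R^d$,*

$$\sqrt n\,\zeta'(\hat\theta-\theta_0)=\zeta_{\mathcal A}'\Sigma_{\mathcal A}^{-1}G_{\mathcal A}'V^{-1}\frac1{\sqrt n}\sum_{i=1}^ne_i+o_p(1),$$

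*and $\zeta'\tilde\Omega\zeta-\zeta_{\mathcal A}'\Sigma_{\mathcal A}^{-1}\zeta_{\mathcal A}\xrightarrow{p}0$.*

In particular, each zero parameter is estimated with error $o_p(n^{-1/2})$. For the nonzero parameters, we recover the limit law and the efficiency bound of CHL's Theorems 2 and 3.

**Theorem 2.** *Under Assumptions 1 and 2, if $\|\zeta\|=1$ and $\|\zeta_{\mathcal A}\|$ is bounded away from zero, then*

$$\frac{\sqrt n\,\zeta'(\hat\theta-\theta_0)}{(\zeta'\tilde\Omega\zeta)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

*The block of $\Sigma_{\mathcal A}^{-1}$ for the nonzero structural coefficients is $(\Sigma_1'V_{11}^{-1}\Sigma_1)^{-1}$. Here $\Sigma_1$ and $V_{11}$ are the submatrices of $\Sigma_{zx}$ and $V$ for all the valid instruments and the relevant regressors.*

Both theorems hold along every sequence of laws satisfying the assumptions, so they hold uniformly over such laws. The Wald interval thus has uniformly correct asymptotic coverage on this class, and it has the oracle length.

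When the parameters are large enough, the true model can also be reported by routine thresholding. Suppose $\lambda\to\infty$, $\lambda\ge2\sqrt{\log d}$, and every nonzero parameter is at least $2\lambda$ standard errors from zero. By (A.3) and the Berry–Esseen theorem, the rule $|\bar\theta_j^{(3)}|/\hat s_j>\lambda$ misclassifies a given coordinate with conditional probability at most $2e^{-\lambda^2/3}+Cn^{-1/2}=o(1/d)$, w.p.a.1. It therefore recovers $\mathcal A$ w.p.a.1.

### 3.3 An example: Many equally informative instruments

The following design shows that $r_*$ is sharp. Let $p=1$, $s=k$, and $q=k+1$, with $k\to\infty$ and $k^2/n\to0$. Fix $\gamma>0$ and put $g=\gamma/\sqrt k$. For independent standard normal variables $Z_{0i},\dots,Z_{ki},v_i,\varepsilon_i$, let

$$X_i=Z_{0i}+g\sum_{j=1}^kZ_{ji}+v_i,\qquad u_i=\sum_{j=1}^k\tau_{j,0}Z_{ji}+\varepsilon_i-(\beta_0-1)v_i.\tag{9}$$

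Only $Z_{0i}$ is known to be valid. Let $\mathcal P_n(r)$ contain the laws (9) for which:

- $\|\theta_0-(1,0,\dots,0)'\|\le n^{-1/8}$;
- at most $k/2$ instruments are invalid;
- $\sqrt n|\theta_{j,0}|/\sigma_j\ge r\sqrt{\log k}$ for all $j\in\mathcal A$.

On this class $\|V-I\|\to0$ and $\sigma_j\to1$ uniformly, and Assumption 1 holds with $B$ depending only on $\gamma$. The IV estimator based on $Z_{0i}$ alone has asymptotic variance one. The oracle variance is at most $1/(1+\gamma^2/2)+o(1)$.

**Theorem 3.** *Fix $c>0$ in design (9).*

*(i) If $r>r_*$, the estimator (7), tuned with $r'=\min\{r,1\}$ and $T=r'\sqrt{\log k}$, satisfies*

$$\limsup_n\sup_{P\in\mathcal P_n(r)}P\big(\sqrt n|\hat\beta-\beta_0|>c\big)\le P\big(|\xi|>c\sqrt{1+\gamma^2/2}\big).$$

*(ii) If $0<r<r_*$, every estimator $\check\beta$ satisfies*

$$\liminf_n\sup_{P\in\mathcal P_n(r)}P\big(\sqrt n|\check\beta-\beta_0|>c\big)\ge P(|\xi|>c).$$

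*(iii) If $0<r<\sqrt2$, every selection rule $\check{\mathcal A}$ satisfies*

$$\liminf_n\sup_{P\in\mathcal P_n(r)}P(\check{\mathcal A}\ne\mathcal A)\ge1-r^2/2.$$

By part (ii), no estimator has the oracle distribution throughout the class in Assumptions 1 and 2 once $r_*$ is replaced by a smaller number. Since $\gamma$ is arbitrary, the efficiency lost at the threshold can be arbitrarily large. For $r_*<r<\sqrt2$, parts (i) and (iii) show that oracle efficiency is attainable although uniformly consistent selection is not. Parts (ii) and (iii) concern this design, and other designs may need less separation.

## 4 Computation

### 4.1 Tuning parameter selection

The level $T$ is the separation that the researcher is willing to assume. If $d\to\infty$, one can always take $k=d$ and $T=r\sqrt{\log d}$ with $r_*<r\le1$. This choice involves no unknown quantity. A smaller known bound $k$ permits a smaller $T$.

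### 4.2 A closed-form score

Given $\psi$, the estimator requires only linear algebra. The construction in Lemma 1 is not explicit, but a formula is available for $r>1/\sqrt2$. It uses the entire function

$$f_h(z)=\frac{\cosh\big(h\sqrt{h^2-z^2}\big)}{\cosh(h^2)},\tag{10}$$

which is a continuous version of Dolph's (1946) Chebyshev window.

**Lemma 2.** *Let $r>1/\sqrt2$, and choose $c\in(0,1)$ with $2r^2c^4>1$. With $h=c^2T$ and $R=\log T$, the function*

$$\Psi(z)=\frac c{\sqrt{2\pi}}\int_{-R}^Rt\,f_h\big(c(z-t)\big)\,dt$$

*satisfies (5a)–(5c) for any $a\in(c,1)$.*

## 5 Conclusion

In a well-conditioned linear GMM model with known identifying instruments, bounded fourth moments, and $q^2/n\to0$, oracle efficiency does not require finding the true model. A diverging separation of at least $r\sqrt{\log k}$ standard errors suffices when $r>r_*$. When $r<r_*$, the doubtful instruments can be of no use in the minimax sense. The results are asymptotic. The exact numerical value of $r_*$, the boundary case $r=r_*$, and adaptation to an unknown $k$ remain open.

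## Appendix

Below, $C$ denotes a constant that does not depend on $n$, $T$, or a sequence index, and it may change from line to line. The first lemma converts approximate solutions of (8) into exact ones that are flat at the origin.

**Lemma A.1.** *Let $r>0$ and $h_j\to\infty$. Let $f_j$ be even entire functions, real on $\mathbb R$, with $f_j(0)=1$ and*

$$|f_j(z)|\le C(1+x^2)e^{\delta_{h_j}(z)^2/2}\quad(z\in\mathbb C),\qquad |f_j(t)|\le Ct^2e^{-h_j^2/(2r^2)}\quad(t\in\mathbb R,\ |t|\ge h_j).$$

*Then for every $r'>r$, there are $h>0$ and $f\in\mathcal F(h)$ with $f''(0)=0$ and $|f(t)|\le e^{-h^2/(2r'^2)}$ for real $|t|\ge h$. In particular, $r_*\le r$.*

**Proof of Lemma A.1** Fix $\epsilon\in(0,1)$ with $(1+2\epsilon)r^2<r'^2$. Write $\delta=\delta_{h_j}(z)$ and $g_j(z)=e^{-\epsilon z^2/4}f_j(z)$. Since $|y|\le\delta$,

$$|g_j(z)|\le C\exp\{-\epsilon x^2/8+(1+\epsilon/2)\delta^2/2\}.$$

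Since $\delta\le|z|$, Montel's theorem gives a subsequence along which $g_j\to g_\infty$ locally uniformly, with $g_\infty(0)=1$.

Let $\mathcal H$ be the Fock space of entire functions with squared norm $\int|g|^2e^{-(1+\epsilon)|z|^2}dx\,dy$. We claim that the functions $e^{\mathrm i\omega z}g_\infty(z-t)$, $(\omega,t)\in\mathbb R^2$, span a dense subspace of $\mathcal H$. Suppose some element of $\mathcal H$ is orthogonal to all of them. By the growth bound, the inner product is entire in $(\omega,t)\in\mathbb C^2$, so it vanishes identically. The element is then orthogonal to every Weyl translate $e^{(1+\epsilon)(z\bar w-|w|^2/2)}g_\infty(z-w)$, $w\in\mathbb C$. The Weyl operators act irreducibly on $\mathcal H$ (Folland, 1989, Chapter 1), so the element is zero. This proves the claim.

Hence, for any $\epsilon_1>0$, there is an operator $Lg(z)=\sum_lc_le^{\mathrm i\omega_lz}g(z-t_l)$, with finitely many real $\omega_l$ and $t_l$, such that $\|Lg_\infty-1\|_{\mathcal H}<\epsilon_1$. Put $\bar t=\max_l|t_l|$. For a constant $C_L$ that does not depend on $j$,

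$$\begin{aligned}|Lg_j(z)|&\le C_L\exp\{-\epsilon x^2/16+(1+3\epsilon/4)\delta^2/2\},\\ |Lg_j(t)|&\le C_L\exp\{-\epsilon t^2/16-h_j^2/(2r^2)\}\qquad(|t|\ge h_j+\bar t).\end{aligned}\tag{A.1}$$

By dominated convergence, $\|Lg_j-1\|_{\mathcal H}<\epsilon_1$ for large $j$.

Let $H_j(z)$ be the average of the four functions $Lg_j(\pm z)$ and $\overline{Lg_j(\pm\bar z)}$. It is even, is real on $\mathbb R$, and obeys (A.1). The pointwise bound in Fock space gives $|H_j(z)-1|\le C\epsilon_1e^{(1+\epsilon)|z|^2/2}$, with $C$ independent of $L$. Define

$$\tilde f_j(z)=H_j(z)e^{-b_jz^2/2}/H_j(0),\qquad b_j=H_j''(0)/H_j(0)=O(\epsilon_1).$$

Then $\tilde f_j(z)=1+O(z^4)$. Take $\epsilon_1$ small, so that in particular $|b_j|\le\epsilon/16$, and then take $j$ large. We check that $|\tilde f_j(z)|\le e^{(1+2\epsilon)\delta^2/2}$ in three regions.

- If $|z|\le1$, the Schwarz lemma gives $|\tilde f_j(z)-1|\le C\epsilon_1|z|^4\le|z|^2/2$, and $\delta=|z|$.
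- If $|z|\ge1$ and $|x|\le h_j/2$, then $\delta=|z|$ and $|\tilde f_j(z)|\le(1+C\epsilon_1)e^{(1+17\epsilon/16)|z|^2/2}$.
- If $|x|\ge h_j/2$, then (A.1) gives $|\tilde f_j(z)|\le2C_Le^{-\epsilon x^2/32}e^{(1+\epsilon)\delta^2/2}$, and $2C_Le^{-\epsilon x^2/32}\le1$.

In the same way, $|\tilde f_j(t)|\le e^{-h_j^2/(2r^2)}$ for $|t|\ge h_j+\bar t$. The result follows with $f(z)=\tilde f_j(z/\sqrt{1+2\epsilon})$ and $h=\sqrt{1+2\epsilon}\,(h_j+\bar t)$, because $h/r'\le h_j/r$ for large $j$. **Q.E.D.**

**Proof of Lemma 1** (i) Let $P=(\operatorname{Re}\sqrt{h^2-z^2})^2$. Separating real and imaginary parts gives

$$(P-y^2)(P+x^2)=Ph^2.\tag{A.2}$$

Thus $P\le h^2+y^2$, and $h\sqrt P\le h^2+y^2/2$. Since $|\cosh w|\le\cosh(\operatorname{Re}w)$, the function (10) satisfies $|f_h(z)|\le e^{y^2/2}$, so it lies in $\mathcal F(h)$. For real $|t|\ge h$, its numerator is a cosine, so $|f_h(t)|\le2e^{-h^2}$. Letting $h\to\infty$ gives $r_*\le1/\sqrt2$.

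For the lower bound, take any $r$, $h$, and $f$ as in (8). The function $U(z)=h^{-2}\log|f(hz)|$ is subharmonic. It satisfies $U(0)=0$, $U(z)\le y^2/2+1/8$, and $U(t)\le-1/(2r^2)$ for real $|t|\ge1$.

Consider the disk $|z|<2$ slit along $\pm[1,2]$. The map $z\mapsto z/4+1/z$ sends it conformally onto the complement of $[-5/4,5/4]$ in the Riemann sphere, and it sends $0$ to $\infty$. Harmonic measure at $0$ therefore becomes the law of $(5/4)\sin\varphi$, with $\varphi$ uniform on $[-\pi/2,\pi/2]$. The circle corresponds to $|\varphi|\le\varphi_0=\arcsin(4/5)$, and there $y^2=4-(25/4)\sin^2\varphi$. The sub-mean value inequality gives

$$\frac{\pi/2-\varphi_0}{2r^2}\le\int_0^{\varphi_0}\Big(\frac{17}8-\frac{25}8\sin^2\varphi\Big)d\varphi=\frac9{16}\varphi_0+\frac34.$$

As $\varphi_0<0.9273$, this yields $r^2>0.253$.

(ii) Choose $r_*<r_1<r_0<r$ and a pair $(h,f)$ satisfying the inequality in (8) at $r_1$. The functions $f(z/\sqrt j)^j$ satisfy the hypotheses of Lemma A.1 at $r_1$, with $h_j=h\sqrt j$. So there is a pair, again denoted $(h,f)$, that satisfies the inequality in (8) at $r_0$ and has $f(z)=1+O(z^4)$. Put $a_0=(r_0/r)^{2/3}$, $m=\lfloor a_0^3T^2/h^2\rfloor$, and

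$$\Psi(z)=ze^{-z^2/T}\,f\big(hz/(a_0T)\big)^m.$$

The last factor is bounded by $\exp\{a_0\delta_{a_0T}(z)^2/2\}$, and by $Ce^{-T^2/(2r^2)}$ for real $|z|\ge a_0T$. It tends to one for fixed $z$, because $m/T^4\to0$. This gives (5c).

For any $\epsilon>0$ and large $T$, we have $|ze^{-z^2/T}|\le C\exp\{\epsilon\delta_{a_0T}(z)^2\}$. Indeed, $\delta_{a_0T}(z)=|z|$ when $|x|\le a_0T/2$. Otherwise $|x|e^{-x^2/T}\le C$ and $|y|\le\delta_{a_0T}(z)$. Since $\delta_h$ is nondecreasing in $h$, (5a) and (5b) hold for any $a\in(a_0,1)$. **Q.E.D.**

The next two lemmas are used to prove Theorem 1.

**Lemma A.2.** *Under Assumptions 1 and 2, $\psi$ is odd and $\sup_x|\psi^{(l)}(x)|\le Cn^{1/8}$ for $0\le l\le4$. Moreover, for large $n$ and uniformly over $1\le v^2\le1+3\rho$:*

*(i) if $|t|\ge(1+a)T/2$, then $|E\psi(t+v\xi)|\le Ck^{-1/2}$ and $E\psi'(t+v\xi)^2\le C$;*

*(ii) $\sup_{|t|\le1}E\{\psi'(t+v\xi)-1\}^2\to0$, and $|E\psi(t+v\xi)-t|\le|t|$ for $|t|\le1$.*

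**Proof of Lemma A.2** Fix $a'\in(a,1)$. By (5a) and Cauchy's estimates on unit circles,

$$|\Psi^{(l)}(z)|\le Ce^{a'\delta_{aT}(z)^2/2}\le Ce^{T^2/8}e^{a'y^2/2}\qquad(0\le l\le4).$$

Thus $\psi^{(l)}(x)=E\Psi^{(l)}(x+\mathrm i\xi)$ is bounded by $Ce^{T^2/8}\le Cn^{1/8}$. Oddness is inherited from $\Psi$.

Let $H$ be one of $\Psi$, $\Psi'$, and $\Psi'-1$, and put $\tilde H(x)=EH(x+\mathrm i\xi)$. The mean value property and the rotation invariance of the planar normal law give $E\tilde H(t+\xi)=H(t)$. Differentiating shows that the inner product of $\tilde H(t+\xi)$ with the $l$th monic Hermite polynomial in $\xi$ is $H^{(l)}(t)$. By Parseval's identity,

$$E\tilde H(t+\xi)^2=\sum_{l\ge0}\frac{H^{(l)}(t)^2}{l!}=\frac1\pi\int|H(t+z)|^2e^{-|z|^2}dx\,dy.$$

For $v\ge1$, replace $t$ by $t+\varsigma$ and average over an independent $\varsigma\sim\mathcal N(0,v^2-1)$.

For (i), condition (5b) and a normal tail bound give

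$$|E\Psi(t+\varsigma)|\le Ce^{-T^2/(2r^2)}+Ce^{T^2/8}e^{-(1-a)^2T^2/(24\rho)}\le Ck^{-1/2},$$

since $\rho\to0$ and $T^2\ge r^2\log k$. Also $\delta_{aT}(t+\varsigma+z)\le|\varsigma+z|$, so

$$E\psi'(t+v\xi)^2\le C\,E\int e^{a'|\varsigma+z|^2-|z|^2}dx\,dy\le C.$$

For (ii), conditions (5a) and (5c) and Vitali's theorem give $\Psi'\to1$ locally uniformly. The bound $|\Psi'(z)|\le Ce^{a'|z|^2/2}$ then yields the first claim by dominated convergence. The function $t\mapsto E\psi(t+v\xi)-t$ vanishes at zero, and its derivative tends to zero uniformly on $[-1,1]$. This proves the second claim. **Q.E.D.**

Let $M=\Omega G'V^{-1}$ and $\tilde e_i=e_i-(Z_iX_i'-\Sigma_{zx})(\tilde\beta-\beta_0)$. For $i\notin I_0$, let $\tilde V$ be the variance of $\tilde e_i$ given $I_0$. For $\mathcal S\subseteq\{1,\dots,d\}$, let $w(\Omega,\mathcal S)$ equal $\Omega_{\mathcal{SS}}^{-1}(\Omega\zeta)_{\mathcal S}$ on $\mathcal S$ and zero elsewhere. Put $w=w(\Omega,\mathcal C)$ and $\hat w=w(\hat\Omega,\hat{\mathcal C})$.

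**Lemma A.3.** *Under Assumptions 1 and 2:*

*(i) $\bar\theta^{(l)}=\theta_0+\Delta+\hat M\mathbb E_l\tilde e_i$ for $l=2,3$, where $\Delta$ depends only on $I_0$ and $I_1$, and $\sqrt n\|\Delta\|=O_p(\rho)$;*

*(ii) $\|\tilde\beta-\beta_0\|$, $\|\hat\Omega-\Omega\|$, $\|\hat M-M\|$, and $\|\hat M\tilde V\hat M'-\Omega\|$ are all $O_p(\rho^{3/2})$;*

*(iii) $\|\hat w-w\|\xrightarrow{p}0$.*

**Proof of Lemma A.3** By the definition of $\rho$, we have $q/\sqrt{n_1}\le\rho^{3/2}$ and $\sqrt n\,q/n_1\le\rho$. Summing the variances of the entries gives $\|\hat G_l-G\|=O_p(q/\sqrt{n_1})$ for $l=0,1$, and $\|\mathbb E_0e_i\|=O_p(\sqrt{q/n_1})$. Since $\mathbb E_0Z_iY_i=\hat G_0\theta_0+\mathbb E_0e_i$, we get $\|\tilde\beta-\beta_0\|=O_p(\sqrt{q/n_1})$.

Assumption 1-(ii) then gives $\|\tilde V-V\|=O_p(\sqrt{q/n_1})$. Summing variances again, given $I_0$, yields $\|\hat V-\tilde V\|=O_p(q/\sqrt{n_1})$. Part (ii) follows from Assumption 1-(i) and $MVM'=\Omega$.

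Since $\hat M\hat G_1=I_d$, the identity in (i) holds with

$$\Delta=\hat M(\mathbb E_1Z_iX_i'-\Sigma_{zx})(\tilde\beta-\beta_0).$$

Conditioning on $I_0$ gives $\|\Delta\|=O_p(\sqrt{q/n_1})\,\|\tilde\beta-\beta_0\|=O_p(q/n_1)$, which proves (i).

For (iii), part (ii) and the eigenvalue bounds give $\|\hat w-w(\Omega,\hat{\mathcal C})\|=o_p(1)$. Let $\kappa=\Omega(\zeta-w)$, which vanishes on $\mathcal C$. Let $w^\circ$ equal $w$ on $\hat{\mathcal C}$ and zero elsewhere. On $\hat{\mathcal C}$,

$$w(\Omega,\hat{\mathcal C})-w^\circ=\Omega_{\hat{\mathcal C}\hat{\mathcal C}}^{-1}\big[\kappa+\Omega(w-w^\circ)\big]_{\hat{\mathcal C}}.$$

Therefore

$$\|w(\Omega,\hat{\mathcal C})-w\|^2\le C\sum_j(w_j^2+\kappa_j^2)\,1\{j\in\hat{\mathcal C}\,\triangle\,\mathcal C\}.$$

The vectors $w$ and $\kappa$ are nonrandom and have bounded norms. By (i), (ii), and Chebyshev's inequality, w.p.a.1 every $j$ is misclassified with probability at most $Cn/(n_1T^2)\le C/T$, given $I_0$ and $I_1$. Markov's inequality completes the proof. **Q.E.D.**

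**Proof of Theorem 1** We condition on $I_0$, $I_1$, and $I_2$. By Lemma A.3,

$$S_j\equiv\bar\theta_j^{(3)}/\hat s_j=t_j+N^{-1/2}\sum_{i\in I_3}U_{ij},\tag{A.3}$$

where $t_j=(\theta_{j,0}+\Delta_j)/\hat s_j$ and the vectors $U_i$ are i.i.d. with mean zero. By the same lemma, $\|t_{\mathcal C}\|=o_p(1)$, and w.p.a.1

$$\|\operatorname{Var}U_i\|\le C,\qquad EU_{ij}^4\le C,\qquad 1+\rho\le EU_{ij}^2\le1+3\rho,\qquad\min_{j\in\mathcal A}|t_j|\ge(1+a)T/2.$$

The third bound comes from the factor $1-\rho$ in $\hat s_j$.

Let $R_j(x)=\psi(x)-x$ for $j\in\mathcal C$ and $R_j=\psi$ for $j\in\mathcal A$. Let $\omega_j=\sqrt N\hat s_j\hat w_j$, and let $\tilde w$ be $\hat w$ with its entries in $\mathcal A$ set to zero. Since $\tilde w'\theta_0=0$, (7) gives

$$\sqrt N\zeta'(\hat\theta-\theta_0)=\sqrt N(\zeta-\tilde w)'(\bar\theta^{(3)}-\theta_0)-\Xi,\qquad\Xi=\sum_j\omega_jR_j(S_j).\tag{A.4}$$

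Lemma A.3-(iii) implies $\|\tilde w-w\|=o_p(1)$ and $\|\omega_{\mathcal A}\|=o_p(1)$. Also, w.p.a.1, $\|\omega\|\le C$ and $\sum_j|\omega_j|\le C\sqrt d\le Cn^{1/4}$. We show that the conditional mean and variance of $\Xi$ are $o_p(1)$.

*Mean.* By Lindeberg's replacement argument, replacing the summands of $S_j$ with normal variables of the same variance changes $ER_j(S_j)$ by at most $C\sup|\psi'''|/\sqrt N\le Cn^{-3/8}$. Lemma A.2, the Cauchy–Schwarz inequality, and $|\mathcal A|\le k$ then give

$$|E\Xi|\le Cn^{1/4-3/8}+C\|\omega_{\mathcal A}\|+\|\omega\|\,\|t_{\mathcal C}\|=o_p(1).$$

*Variance.* Let $S_j^{(i)}=S_j-U_{ij}/\sqrt N$, and define $\Xi^{(i)}$ accordingly. The Efron–Stein inequality gives $\operatorname{Var}\Xi\le\sum_iE(\Xi-\Xi^{(i)})^2$. By Taylor's theorem,

$$\Big|\Xi-\Xi^{(i)}-N^{-1/2}\sum_j\omega_jR_j'(S_j^{(i)})U_{ij}\Big|\le\frac{Cn^{1/8}}N\sum_j|\omega_j|U_{ij}^2.$$

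The vector $U_i$ is independent of $S^{(i)}$ and has a bounded variance matrix. Hence

$$\operatorname{Var}\Xi\le C\sum_j\omega_j^2\,ER_j'(S_j^{(i)})^2+Cn^{-1/4}.$$

The function $(R_j')^2$ has third derivative bounded by $Cn^{1/4}$. So $ER_j'(S_j^{(i)})^2$ is within $Cn^{-1/4}$ of its value for a normal variable with the same mean and variance. That variance lies in $[1,1+3\rho]$ for large $n$. By Lemma A.2,

$$\operatorname{Var}\Xi\le C\|\omega_{\mathcal A}\|^2+o(1)\|\omega\|^2+Cn^{-1/4}=o_p(1).$$

Thus $\Xi=o_p(1)$.

*Linear term.* By Lemma A.3, the first term on the right of (A.4) differs from $\sqrt N(\zeta-w)'M\mathbb E_3e_i$ by a variable whose conditional mean and variance are $o_p(1)$. The vector $\kappa=\Omega(\zeta-w)$ vanishes on $\mathcal C$, and $(\Omega^{-1}\kappa)_{\mathcal A}=\zeta_{\mathcal A}$. Hence $\kappa_{\mathcal A}=\Sigma_{\mathcal A}^{-1}\zeta_{\mathcal A}$, and

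$$(\zeta-w)'M=\kappa'G'V^{-1}=\zeta_{\mathcal A}'\Sigma_{\mathcal A}^{-1}G_{\mathcal A}'V^{-1}.$$

Because $N/n\to1$, replacing $I_3$ with the full sample changes the normalized sum by $o_p(1)$. This proves the expansion. Finally,

$$\zeta'\tilde\Omega\zeta=(\zeta-\hat w)'\hat\Omega(\zeta-\hat w)=(\zeta-w)'\kappa+o_p(1)=\zeta_{\mathcal A}'\Sigma_{\mathcal A}^{-1}\zeta_{\mathcal A}+o_p(1).$$

**Q.E.D.**

**Proof of Theorem 2** The summands in Theorem 1 have bounded fourth moments. Their variance $\zeta_{\mathcal A}'\Sigma_{\mathcal A}^{-1}\zeta_{\mathcal A}$ is bounded away from zero. Lyapunov's and Slutsky's theorems give the limit. The formula for the structural block is the partitioned inverse identity in CHL's Theorem 3, whose proof is purely algebraic. **Q.E.D.**

We turn to the lower bound. Fix $r_1\in(0,r_*)$ and put $h=r_1\sqrt{\log k}$. Let $\mu$ be the probability measure with masses proportional to $(1+l)^{-4}$ at $\pm(h+l)$, $l=0,1,\dots$. Put $W=\phi+\mu*\phi$ and $\|f\|_W^2=\int f^2/W$. The next lemma shows that a small shift of the valid moments can be imitated by invalid ones.

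**Lemma A.4.** *There are odd, finitely supported signed measures $\nu=\nu_k$ on $\{|t|\ge h\}$ such that $\int t^2d|\nu|\le\sqrt k$ and $\|x\phi-\nu*\phi\|_W\to0$ as $k\to\infty$.*

**Proof of Lemma A.4** As $\nu$ ranges over the odd, finitely supported measures on $\{|t|\ge h\}$ with $\int t^2d|\nu|\le\sqrt k$, the functions $\nu*\phi$ form a convex set of odd functions. Suppose its distance from $x\phi$ is at least $c_0>0$ along a subsequence. Project $x\phi$ on the closure of this set, and let $\chi$ be the residual divided by its norm and by $W$. Then $\chi$ is odd, $\int\chi^2W=1$, and

$$\int\chi\,(x\phi-\nu*\phi)\ge c_0\quad\text{for every such }\nu.\tag{A.5}$$

The function $H(z)=\int\chi(t)\phi(t-z)dt$ is odd, entire, and real on $\mathbb R$. Taking $\nu=0$ in (A.5) and using the Cauchy–Schwarz inequality gives $c_0\le H'(0)\le1$. Next, let $\nu$ have opposite masses of size $\sqrt k/(2t^2)$ at $\pm t$. Then (A.5) gives

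$$|H(t)|\le t^2k^{-1/2}=t^2e^{-h^2/(2r_1^2)}\qquad(|t|\ge h).$$

For any real $t_0$, the Cauchy–Schwarz inequality also gives

$$|H(z)|^2\le e^{|z-t_0|^2}\int\chi(t)^2\phi(t-t_0)\,dt.$$

The integral is at most $1$ for $t_0=0$, and at most $C(1+l)^4$ for $t_0=\pm(h+l)$. Choosing the nearest of these points to $z$ yields $|H(z)|\le C(1+x^2)e^{\delta_h(z)^2/2}$.

The functions $H(z)/\{zH'(0)\}$ thus satisfy the hypotheses of Lemma A.1 at $r_1$, where the maximum principle supplies the bound on the unit disk. This gives $r_*\le r_1$, a contradiction. **Q.E.D.**

**Proof of Theorem 3** (i) Assumptions 1 and 2 hold along every sequence in $\mathcal P_n(r)$. The oracle variance is at most $(1+g^2k/2)^{-1}+o(1)$. The claim follows from Theorems 1 and 2.

(ii) Choose $r_1\in(r,r_*)$, and take $h$, $\mu$, and $\nu$ as above.

*Reduction to a sequence model.* Let $\mathbf Z$ be the $n\times q$ instrument matrix. Since $k^2/n\to0$, there are numbers $n'=n(1+o(1))$ with $\|\mathbf Z'\mathbf Z\|\le n'$ w.p.a.1. Parametrize the model by

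$$\beta_0=1+b/\sqrt{n'},\qquad\tau_{j,0}=(m_j-gb)/\sqrt{n'}.$$

The law of $(Z_i,X_i)$ does not depend on these parameters, and

$$Y_i-X_i=\frac1{\sqrt{n'}}\Big(bZ_{0i}+\sum_{j=1}^km_jZ_{ji}\Big)+\varepsilon_i.$$

Suppose instead that we observe

$$(y_0,\dots,y_k)'\sim\mathcal N\big((b,m_1,\dots,m_k)',I\big).$$

We can then simulate the original data. First draw the $(Z_i,X_i)$ from their known law. On the event $\|\mathbf Z'\mathbf Z\|\le n'$, form the least squares coefficient by adding $\mathcal N(0,(\mathbf Z'\mathbf Z)^{-1}-I/n')$ noise to $(y_0,\dots,y_k)'/\sqrt{n'}$. Then draw the residuals from their known law. It therefore suffices to prove the bound for randomized estimators in the sequence model.

*The prior.* Fix $A>0$ and let $b$ be uniform on $[-A,A]$. The measure $h^2|\nu|/\sqrt k$ has mass at most one. Add a multiple of $\mu$ to it to obtain a probability measure $\mu_1$. Given $b$, draw $m_1,\dots,m_k$ independently from

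$$Q_b=\tfrac23D_{gb}+\tfrac16\mu+\tfrac16\mu_1-\tfrac23\,gb\,\nu,$$

where $D_t$ is the point mass at $t$. This has total mass one because $\nu$ is odd. It is nonnegative once $h^2\ge4\gamma A$.

Under this prior, each $\tau_{j,0}$ is zero with probability $2/3$. Otherwise $\sqrt{n'}|\tau_{j,0}|\ge h-o(1)$. Also $\int t^2dQ_b\le Ch^2$, so $\|\tau_0\|^2=O_p(k\log k/n)=o_p(n^{-1/4})$. The resulting law therefore belongs to $\mathcal P_n(r)$ with prior probability tending to one.

*The doubtful moments are uninformative.* Given $b$, the variables $y_1,\dots,y_k$ are i.i.d. with density $Q_b*\phi$ and are independent of $y_0$. Put $t=gb=O(k^{-1/2})$. Since $Q_0*\phi\ge W/6$ and $W\ge\phi$, Lemma A.4 gives

$$\begin{aligned}\int\frac{(Q_b*\phi-Q_0*\phi)^2}{Q_0*\phi}&\le6\,\|\phi(\cdot-t)-\phi-t\,\nu*\phi\|_W^2\\&\le12(e^{t^2}-1-t^2)+12t^2\|x\phi-\nu*\phi\|_W^2=o(1/k),\end{aligned}$$

uniformly in $|b|\le A$. So the law of $(y_1,\dots,y_k)$ given $b$ is within $o(1)$, in total variation, of a law that does not depend on $b$.

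Up to $o(1)$, the Bayes risk is thus that of estimating $b$ from $y_0\sim\mathcal N(b,1)$ alone. For the loss $1\{|\check b-b|>c\sqrt{n'/n}\}$, this risk tends to $P(|\xi|>c)$ as $n\to\infty$ and then $A\to\infty$. This proves (ii).

(iii) Choose $r_2\in(r,\sqrt2)$. For $j=1,\dots,k$, consider the law with $\beta_0=1$ whose only violation is $\tau_{j,0}=r_2\sqrt{\log k/n}$. These laws lie in $\mathcal P_n(r)$ for large $n$, and their sets $\mathcal A$ are distinct. Each sample law has Kullback–Leibler divergence $(r_2^2/2)\log k$ from the one with $\tau_0=0$. By Fano's inequality, the average selection error is at least $1-r_2^2/2-\log2/\log k$. Let $n\to\infty$ and then $r_2\downarrow r$. **Q.E.D.**

**Proof of Lemma 2** The function $\Psi$ is odd, entire, and real on $\mathbb R$. For large $T$, real $|x|\ge aT$, and $|t|\le R$, we have $c|x-t|\ge h$. Hence $|\Psi(x)|\le CR^2e^{-c^4T^2}$, which gives (5b).

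Uniformly over $|w|\le2R$, we have $h\sqrt{h^2-w^2}=h^2-w^2/2+O(R^4/h^2)$, so $f_h(w)=(1+o(1))e^{-w^2/2}$. This gives (5c). It also gives $|\Psi(z)|\le C(1+|x|)e^{c^2y^2/2}$ for $|z|\le R$, so (5a) holds there.

If $\delta_{aT}(z)\ge R$, then (5a) follows from $|\Psi(z)|\le CR^2e^{c^2y^2/2}$ and $c^2<a$.

In the remaining case, $z$ is within $R$ of the real set $\{|t|\ge aT\}$. The argument $w=c(z-t)$ then has $|\operatorname{Re}w|\ge h$ and $|\operatorname{Im}w|\le R$ for large $T$. Applying (A.2) at $w$ gives $P^2\le R^2(P+h^2)$, so $h\sqrt P=o(h^2)$. Thus $|f_h(w)|\le e^{-h^2/2}$, and $\Psi(z)$ is bounded. This completes the proof of (5a). **Q.E.D.**
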